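# Delay-Power-CSIT Quality Limits of OFDM Links with K Packets per Slot: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least average power $P^*$ at which a point-to-point OFDM link can meet a small average delay $D$. The channel is independent across slots and has $L\ge2$ Rayleigh taps, fewer than the number of subcarriers. The channel state information at the transmitter (CSIT) has a Gaussian error of variance $\sigma^2$. Bounded i.i.d. bursts arrive periodically. Each slot carries at most $K$ separately acknowledged packets, which are decoded within the slot subject to the mutual information limit. For slots no longer than $D^2$, we determine $P^*$ up to a constant factor, uniformly in $K$ and $\sigma$. The perfect-CSIT law $P^*=O(De^{a/D})$, where $a$ depends only on the bursts, holds if and only if $\sigma\ell$ is bounded. Here $\ell$ is the $K$-fold logarithm of $1/D$, truncated below at 1. For fixed $\sigma>0$, the law therefore holds exactly when $K\ge\log^*(1/D)-O(1)$. If $\ell\to\infty$, $\sigma\ell\to\lambda$ and the slot length is $o(D^2)$, imperfect CSIT multiplies the power by a factor tending to $e^{\lambda^2/2}$. The lower bound covers all causal policies and arbitrary decoding patterns, and a layered backpressure algorithm matches it.

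## I. Introduction

The power that a wireless link needs depends strongly on the delay that its traffic can tolerate. For large delay, Berry and Gallager [1] established the basic tradeoff, and Neely [2] developed dynamic backpressure (DBP) power control. Berry [3] analyzed the small delay regime. These works assume perfect CSIT. Lau and Koh [4] studied DBP on an OFDM link with imperfect CSIT, one packet per slot and a fixed packet error rate (PER). In a fluid model they obtained the law $P=O(D\exp(1/D))$, with the constant in the exponent suppressed. They concluded that CSIT quality enters only through coefficients. We ask how far any policy can improve on this, and when the law holds with the best constant in the exponent.

There are two standard ways to reduce the loss from outages within a slot. One is to optimize the PER, as in Wu and Jindal [5]. The other is to superpose several packets, following the broadcast approach of Cover [6] and of Shamai and Steiner [7]. In flat Rayleigh fading, a continuum of layers stays within a constant of the ergodic capacity [7], and a few layers do almost as well numerically [8]. Yoo et al. [9] found the worst-case gap for channels with finitely many states. Steiner and Shamai [10] bounded the queueing delay of layered codes; see also the survey [11]. To our knowledge, this literature does not determine how the number of packets and the CSIT quality must scale for the loss to stay bounded. Three difficulties arise.

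- **Arbitrary Decoding Patterns:** The states of an OFDM channel are not ordered by degradedness. A converse must allow $K$ packets to deliver up to $2^K$ different amounts of data, rather than the $K+1$ amounts of a layered code.
- **Uniformity in CSIT Quality:** With poor CSIT, the dominant outage is a fade of all taps. With good CSIT, it is a fade of one subcarrier. The estimates must cover both cases and the transition between them.
- **Precision at Small Delay:** Power is exponential in $1/D$, so a delay error of order $D^2$ already changes it by a constant factor. A first-order fluid approximation is too coarse.

We handle the first difficulty by a dimension argument on subset sums, the second by an inequality of Nazarov, Sodin and Volberg [12], and the third by drift bounds for the slotted queue. The result is that $K$ packets cost as much power as the back-off needed for outage probability $e^{-\ell}$, where $\ell$ is the truncated $K$-fold logarithm of $1/D$. This holds up to a constant factor in the model of Section II, for slots no longer than $D^2$.

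**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $n,\ L$ | numbers of subcarriers and taps |
| $\sigma^2$ | CSIT error variance |
| $K$ | packets per slot |
| $\Delta t,\ T$ | slot and frame durations |
| $B,\ U(k)$ | burst size and backlog |
| $\ell_K(x)$ | $\ell_0(x)=x$, $\ \ell_{i+1}(x)=\max\{1,\log\ell_i(x)\}$ |
| $\log^*x$ | least $i$ with $\ell_i(x)=1$ |
| $\gamma$ | Euler's constant |

Logarithms are natural unless a base is shown. The positive constants $c,C$ may change from line to line. They may depend on the fixed system parameters, but never on $K$, $\sigma$, $D$ or $\Delta t$.

## II. System Model

This section describes the channel, the queue and the power consumption. The model follows [4], except that a slot may carry several packets.

### A. Channel Model and Imperfect CSIT Model

Fix $2\le L<n$ and $\alpha_0,\dots,\alpha_{L-1}>0$ with $\sum_l\alpha_l^2=1$. In each slot, independently of all other slots,
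$$\mathbf h=\hat{\mathbf h}+\sigma\mathbf z,\qquad \hat{\mathbf h}\sim\mathcal{CN}(0,(1-\sigma^2)\mathbf I_L),\qquad \mathbf z\sim\mathcal{CN}(0,\mathbf I_L).$$
Here $0\le\sigma\le1$, and $\hat{\mathbf h}$ and $\mathbf z$ are independent. The transmitter knows $\hat{\mathbf h}$ and the receiver knows $\mathbf h$. Subcarrier $j$ has gain
$$H_j=\sum_l\alpha_lh_le^{-2\pi\mathrm i jl/n}=\hat H_j+\sigma Z_j .$$
Both $H_j$ and $Z_j$ are $\mathcal{CN}(0,1)$. Any $L$ of the linear forms $H_j$ are linearly independent, by the Vandermonde determinant. With subcarrier powers $p_1,\dots,p_n$ of mean $p$, the mutual information is
$$I=\frac1n\sum_j\log(1+p_j|H_j|^2)\le\log(1+p\|\mathbf h\|^2).\tag{1}$$

### B. Source Model, Queue Dynamics and Control Policy

**Assumption 1 (Bursty Source).** A frame consists of $T/\Delta t$ slots, and a burst arrives at the start of each frame. The bursts are i.i.d. copies of $B\in[0,B_{\max}]$ with $\mathbb EB>0$, independent of the channel. The queue is empty before the first burst.

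**Definition 1 ($K$-Packet Policy).** In each slot the transmitter chooses subcarrier powers and packet rates $r_1,\dots,r_K\ge0$. The choice may be randomized and may depend on $\hat{\mathbf h}$ and the entire past. Some subset of the packets is decoded and acknowledged at once. The receiver keeps nothing from the other packets, whose data stay in the queue. The decoded rate $S$ satisfies
$$S\in\mathcal S:=\{\mathbf v\cdot\mathbf r:\mathbf v\in\{0,1\}^K\},\qquad S\le I.\tag{2}$$

For $K=1$, this is the outage constraint of [4]. Our lower bounds use only (2), and our upper bounds use Gaussian superposition with successive decoding. The results therefore hold for every class of codes that obeys (2) and contains superposition.

Data are measured in nats per unit bandwidth. Thus slot $k$ changes the backlog from $U(k)$ to $(U(k)-S(k)\Delta t)^+$, before any new arrival. Packets are filled in order and padded when the backlog is too small.

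### C. Power Consumption Model

An active transmitter consumes a circuit power $P_{cct}\ge0$ in addition to $p$. The average delay, defined through Little's law, and the average power are
$$\bar d=\limsup_{M\to\infty}\frac{\mathbb E\sum_kU(k)\Delta t}{M\,\mathbb EB},\qquad \bar g=\limsup_{M\to\infty}\frac{\mathbb E\sum_k\big(p(k)+P_{cct}\mathbf 1\{p(k)>0\}\big)\Delta t}{MT},$$
where the sums cover the first $M$ frames. Let $P^*$ be the infimum of $\bar g$ over all $K$-packet policies with $\bar d\le D$. We compare it with
$$P_0(D)=\frac{\mathbb EB}{T}\,e^{\gamma-\beta}\,De^{a/D},\qquad a=\frac{\mathbb EB^2}{2\,\mathbb EB},\qquad\beta=\frac{\mathbb E[B^2\log B]}{\mathbb EB^2}-\frac12 .$$

## III. Layered Dynamic BackPressure Power Control

We first quantify the back-off that imperfect CSIT requires and then describe the algorithm.

### A. Preliminaries on the CSIT Back-Off

Let $Y=\frac1n\sum_j\log|H_j|^2$, so that $\mathbb EY=-\gamma$. Under uniform power, $I\ge\log p+Y$. Given $\hat{\mathbf h}$ and a number $\ell\ge1$, put
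$$F(y)=\Pr(Y<y\mid\hat{\mathbf h}),\qquad m=\mathbb E[Y\mid\hat{\mathbf h}],\qquad q=F^{-1}(e^{-\ell}),\qquad\xi=\min_j|\hat H_j|^2/\sigma^2 .$$
The quantity $e^q$ plays the role of the effective gain $f$ in [4] at PER $e^{-\ell}$.

**Definition 2 (Average Back-Off).** The average back-off is $\Lambda(\ell,\sigma)=\mathbb E[m-q]$.

Call subcarrier $j$ *weak* if $|\hat H_j|^2<n^4\sigma^2\ell$. Call $\hat{\mathbf h}$ *risky* if some subcarrier is weak, and *safe* otherwise. Put $\delta=1$ for risky estimates and $\delta=(\ell/\xi)^{1/4}\le1/n$ for safe ones. When $\sigma=0$, every estimate is safe, and we set $q=m=Y$ and $\delta=\Lambda=0$.

**Lemma 1 (Conditional Outage Bounds).** Let $\sigma>0$. For every $\hat{\mathbf h}$, $\ell\ge1$ and $t\ge0$:

(a) $\Pr(|Y-m|>t\mid\hat{\mathbf h})\le Ce^{-t/2}$, and $-C\le m-q\le C\ell$.

(b) If $F(q+t)\le\frac12$, then $F(q+t)\ge\frac18e^{-\ell+t/2}$.

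(c) $F(m-t)\ge\exp\big(-nt-\xi-C(1+\sqrt\xi)\big)$.

(d) $F(q-8\delta)\le\delta e^{-\ell}$, and $|m-q|\le5\delta$ if $\hat{\mathbf h}$ is safe. Moreover, $\mathbb E\delta\le C\min\{1,\sigma^2\ell\}^{1/4}$.

The proof is in Appendix A. Parts (a) and (d) hold trivially when $\sigma=0$.

**Lemma 2 (Back-Off versus CSIT Quality).** For $\ell\ge1$ and $0<\sigma\le1$:

(a) $c\min\{\ell,\sigma^2\ell^2\}-C\le\Lambda\le C\ell$.

(b) If $\sigma^2\ell\le\frac12$, then $|\Lambda-\frac12\sigma^2\ell^2|\le C\big(\sigma^2\ell^{3/2}+\sigma^4\ell^3+(\sigma^2\ell)^{1/4}\big)$.

(c) $|\Lambda-\ell/L|\le C/\sigma^2$.

The proof is in Appendix B.

### B. Layered BackPressure Algorithm

**Definition 3 (Layered Code).** Given a total power $e^{R_0}$, put $R_i=4\log R_{i-1}$. Stop at the first index $f$ for which $f=K-1$ or $R_f\le30$. The code superposes $f+1$ Gaussian layers, each spread uniformly over the subcarriers, and decodes them in order.

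- Layer $i$, for $1\le i\le f$, has power $e^{R_{i-1}}-e^{R_i}$ and rate $r_i=R_{i-1}-R_i-R_{i-1}^{-2}$.
- Layer $f+1$ has power $e^{R_f}$ and rate $r_{f+1}=(R_f+q-8\delta)^+$.

Only the last layer uses the CSIT. The *layered DBP algorithm* is silent when $U=0$. Otherwise it sends the layered code with power
$$p=\frac{\min\{U,B_{\max}\}+u_0}{V}.\tag{3}$$
As in [4], the power grows linearly with the backlog and $V$ sets the tradeoff. The parameter $V$ and the small offset $u_0$ are chosen in Appendix E.

## IV. Optimal Delay-Power Tradeoff with Imperfect CSIT

We first solve the problem for one slot and then pass to the queue. All errors are measured by
$$\eta=\min\{1,\sigma^2\ell\}^{1/4}+1/\ell\le2 .$$

### A. Per-Slot Goodput

For $w\ge0$, let $\operatorname{gap}(w)=w-\max\{s\in\mathcal S:s\le w\}$. By (2), at least $\operatorname{gap}(I)$ of the mutual information is wasted. The next lemma is the core of the converse.

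**Lemma 3 (Gaps between Subset Sums).** Fix $b\ge1$. Let $x\ge1$, $K\ge1$ and $\ell=\ell_K(x)$. Suppose that $\hat{\mathbf h}$ is risky and $u+m\ge x/(4b)$. Then, for all $r_1,\dots,r_K\ge0$,
$$\mathbb E\big[\operatorname{gap}((u+Y)^+)\mid\hat{\mathbf h}\big]\ge m-q-C,$$
where $C$ may depend on $b$.

The proof is in Appendix C. Let $G_K(P)$ be the supremum of $\mathbb ES$ over all one-slot rules obeying (2) with $\mathbb Ep\le P$.

**Theorem 1 (Goodput of $K$ Packets).** Fix $b\ge1$. There are constants $x_0$ and $C$ such that the following hold for all $x\ge x_0$, $K\ge1$ and $\sigma\in[0,1]$, with $\ell=\ell_K(x)$.

(i) If $R\ge x/b$, then $G_K(e^R)\le R-\gamma-\Lambda+C\eta$.

(ii) If $x/b\le R\le bx$, the layered code of power $e^R$ has $\mathbb ES\ge R-\gamma-\Lambda-C\eta$.

The proof is in Appendix D.

### B. Minimum Power at Small Delay

**Theorem 2 (Delay-Power-CSIT Quality Tradeoff).** In the model of Section II, there are constants $D_0$ and $C$ such that the following hold for all $D\le D_0$, $K\ge1$ and $\sigma\in[0,1]$, with $\ell=\ell_K(1/D)$.

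(i) For every slot length, $P^*\ge P_0(D)\exp\big(\Lambda(\ell,\sigma)-C\eta\big)$.

(ii) If $\Delta t\le D^2$, the layered DBP algorithm achieves $\bar d\le D$ with
$$\bar g\le P_0(D)\exp\big(\Lambda(\ell,\sigma)+C\eta+C\Delta t/D^2\big).$$

The proof is in Appendix E. In the following corollaries, $D\to0$ and $\Delta t\le D^2$. Unless fixed explicitly, $K$ and $\sigma$ may vary with $D$.

**Corollary 1 (Range of the Perfect-CSIT Law).** We have $P^*=O(De^{a/D})$ if and only if $\sigma\,\ell_K(1/D)=O(1)$.

**Corollary 2 (Fixed CSIT Quality).** For fixed $\sigma\in(0,1]$, uniformly in $K$,
$$P^*=\Theta\Big(De^{a/D}\,\ell_{K-1}(1/D)^{1/L}\Big).$$
In particular, $P^*=O(De^{a/D})$ if and only if $K\ge\log^*(1/D)-O(1)$.

**Corollary 3 (Critical CSIT Quality).** If $\Delta t=o(D^2)$, $\ell\to\infty$ and $\sigma\ell\to\lambda\in[0,\infty)$, then
$$P^*/P_0(D)\to e^{\lambda^2/2}.$$

The proofs are in Appendix F. Taking $\sigma=0$ and $K$ fixed in Corollary 3 shows that $P_0$ is the perfect-CSIT optimum.

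**Remark 1 (Reading the Results).**

- **Comparison with fixed-PER DBP:** The factor $D$ in the law of [4] has meaning only once the constant in the exponent is fixed. No policy has a smaller constant than $a$, and a fixed PER does not attain $a$. Indeed, for one packet with conditional PER $\varepsilon\in(0,1)$, (1) gives $\mathbb ES\le(1-\varepsilon)\log(1+\mathbb Ep)+C$. The converse in Appendix E, applied to $U/(1-\varepsilon)$, then gives $\bar g=\Omega(De^{a/((1-\varepsilon)D)})$.
- **Effect of the number of packets:** At the optimal exponent, a fixed CSIT error changes the order of the power for every fixed $K$. The penalty has order $(\log\frac1D)^{1/L}$ with two packets and $(\log\log\frac1D)^{1/L}$ with three. Each further packet adds one logarithm.
- **Effect of CSIT quality:** With one packet, the penalty is bounded exactly when $\sigma^2=O((\log\frac1D)^{-2})$. With two, the condition relaxes to $\sigma^2=O((\log\log\frac1D)^{-2})$. The critical penalty $e^{\lambda^2/2}$ does not depend on $n$, $L$, the power-delay profile, the burst distribution or $P_{cct}$.

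## V. Discussions

Theorem 1 also applies to slow fading without a queue. Take $x=R=\log P$ and use Lemma 2(c). For fixed $\sigma>0$, uniformly in $K$,
$$G_K(P)=\log P-\tfrac1L\,\ell_{K+1}(P)+O(1).$$
The loss is thus unbounded for every fixed $K$, but it grows extremely slowly once $K\ge2$. This is consistent with the numerical success of a few layers in [8].

The same bounds govern feedback. Suppose that $\sigma>0$ and that an acknowledgement with $N\ge2$ possible values determines $S$, given the transmitter's action. One value of $S$ must be zero, because $I$ can be arbitrarily small. The values are then subset sums of their $N-1$ successive differences, so the converse applies with $K=N-1$. The layered code needs to report only the number of decoded layers. For fixed $\sigma>0$ and $\Delta t\le D^2$, it follows that $\log_2\log^*(1/D)+O(1)$ feedback bits per slot are necessary and sufficient for the perfect-CSIT law.

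The results have three limitations. They use the mutual information abstraction even when slots are short. They do not cover receivers that combine signals across slots, such as hybrid ARQ. Finally, the constants depend on $n$ and $L$ and have not been optimized, and the multiplicative constant in Corollary 2 is not determined.

## VI. Conclusion

For an OFDM link with slot-by-slot decoding and slots no longer than $D^2$, we determined the minimum power at small delay up to a factor that is uniform in the CSIT quality and the number of packets. Backpressure power control with a layered code is order optimal. CSIT quality affects only the coefficient of the law $De^{a/D}$ precisely when $\sigma\ell_K(1/D)$ is bounded.

## Appendix A: Proof of Lemma 1

Probabilities here are conditional on $\hat{\mathbf h}$, except in the last step. The function $F$ is continuous and strictly increasing, since $e^{nY}=\prod_j|H_j|^2$ is a nonconstant homogeneous polynomial and $\mathbf h$ has a positive density.

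We use the comparison lemma of [12, §2], in the log-concave form explained at the end of [12, §1]. For a real polynomial $Q$ of degree $d$, a Gaussian probability measure, $s>0$ and $\theta\ge1$, it states that
$$\Pr\big(|Q|\ge(4\theta)^ds\big)\le\Pr(|Q|\ge s)^\theta .$$
Apply this to $Q=e^{nY}$, which has degree $2n$, and write $\Gamma=-\log(1-F)$. Then
$$\Gamma(y+t)\ge\tfrac14e^{t/2}\,\Gamma(y)\qquad\text{for all }y\text{ and all }t\ge0.\tag{4}$$
When $e^{t/2}<4$, inequality (4) follows from monotonicity instead.

*Parts (a) and (b).* Let $\nu$ be the median of $Y$. We have $F\le\Gamma$ and $1-F\le1/\Gamma$. Hence (4) gives $F(\nu-t)\le4e^{-t/2}$ and $1-F(\nu+t)\le6e^{-t/2}$. It follows that $|m-\nu|\le C$ and $0\le\nu-q\le2\ell+C$, which proves (a). Part (b) follows from (4) at $y=q$, because $F\le\Gamma\le2F$ wherever $F\le\frac12$.

*Part (c).* Put $w_j=|\hat H_j|^2+\sigma^2$ and $\bar m=\frac1n\sum_j\log w_j$. Averaging over the phase of $Z_j$ gives
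$$\mathbb E\log|H_j|^2=\mathbb E\log\max\{|\hat H_j|^2,\sigma^2|Z_j|^2\}.$$
Together with Jensen's inequality, this yields
$$\max\{\log|\hat H_j|^2,\ \log\sigma^2-\gamma\}\le\mathbb E\log|H_j|^2\le\log w_j,\qquad\bar m-C\le m\le\bar m.\tag{5}$$

Let $j^*$ attain the minimum in $\xi$, and let $\tau\ge0$. The event $\mathcal E_\tau=\{|H_{j^*}|^2\le\sigma^2e^{-\tau}\}$ confines $Z_{j^*}$ to a disc of radius $e^{-\tau/2}\le1$ whose center has modulus $\sqrt\xi$. Bounding the Gaussian density on this disc gives
$$e^{-\tau-(\sqrt\xi+1)^2}\le\Pr(\mathcal E_\tau)\le e^{-\tau-\xi+2\sqrt\xi}.\tag{6}$$

Write $Z_j=c_jZ_{j^*}+Z_j'$, where $|c_j|\le1$ and the vector $(Z'_j)$ is independent of $Z_{j^*}$, with variances at most 1. The event $\max_j|Z_j'|^2\le\log2n$ has probability at least $\frac12$. On its intersection with $\mathcal E_\tau$, we have $|H_j|^2\le C(1+\xi)w_j$ for all $j$, and $|H_{j^*}|^2\le e^{-\tau}w_{j^*}$. By (5), on that intersection,
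$$Y<m+C+\log(1+\xi)-\tau/n .$$
Taking $\tau=n(t+C+\log(1+\xi))$ in (6) proves (c).

*Part (d).* The first claim is trivial for risky estimates. For a safe estimate, put $\hat Y=\frac1n\sum_j\log|\hat H_j|^2$. The event $\max_j|Z_j|^2\le\ell/\delta^2$ fails with probability at most
$$ne^{-\ell/\delta^2}\le ne^{1-\delta^{-2}}e^{-\ell}\le n\delta^2e^{-\ell}\le\delta e^{-\ell}.$$
On this event, $|H_j/\hat H_j-1|\le\delta\le\frac13$ for every $j$, so $|Y-\hat Y|\le4\delta$. Hence $|q-\hat Y|\le4\delta$ and
$$F(q-8\delta)\le F(\hat Y-4\delta)\le\delta e^{-\ell}.$$
By (5), $0\le m-\hat Y\le1/\xi\le\delta$, so $|m-q|\le5\delta$.

Finally, $\delta\le1$ always. If $\sigma^2\le\frac12$, then also
$$\mathbb E\delta\le n(\sigma^2\ell)^{1/4}\sum_j\mathbb E|\hat H_j|^{-1/2}\le C(\sigma^2\ell)^{1/4}.$$
If $\sigma^2>\frac12$, then $\sigma^2\ell>\frac12$ and the bound $\delta\le1$ suffices. ∎

## Appendix B: Proof of Lemma 2

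First, every risky estimate satisfies
$$m-q\ge(\ell-\xi)^+/n-C\sqrt\ell.\tag{7}$$
To see this, take $t=(\ell-\xi-C(1+\sqrt\xi))/n$, with the constant of Lemma 1(c). If $t\ge0$, that lemma gives $q\le m-t$. If $t<0$, then $(\ell-\xi)^+\le C\sqrt\ell$ and Lemma 1(a) suffices.

*Part (a).* Lemma 1(a) gives the upper bound, and also the lower bound when $\ell$ is bounded. For large $\ell$, (7) gives $m-q\ge\ell/(4n)$ on the event $\xi\le\ell/2$. This event has probability at least $1-e^{-\sigma^2\ell/2}\ge c\min\{1,\sigma^2\ell\}$. Off this event, $m-q\ge-C$.

*Part (b).* Suppose that $j^*$ is the only weak subcarrier. Except with probability $e^{-\ell}/2$, we have $|Z_j|^2\le\ell+\log2n\le n^4\ell/4$ for all $j$. In that case, $|H_j|^2\ge|\hat H_j|^2/4\ge w_j/8$ for $j\ne j^*$.

Take $\tau=(\ell-\xi)^++2\sqrt\xi+\log2$. By (6), except with probability $e^{-\ell}/2$, we also have $|H_{j^*}|^2\ge e^{-\tau}w_{j^*}/(1+\xi)$. Therefore
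$$q\ge\bar m-\log8-\big(\tau+\log(1+\xi)\big)/n .$$
Combining this with (5), (7) and Lemma 1(a),(d) gives
$$\Big|m-q-\frac{(\ell-\xi)^+}{n}\Big|\le\begin{cases}5\delta&\text{if no subcarrier is weak,}\\ C\sqrt\ell&\text{if exactly one is weak,}\\ C\ell&\text{if at least two are weak.}\end{cases}$$

Since $L\ge2$ and $\sigma^2\le\frac12$, each pair $(\hat H_i,\hat H_j)$ with $i\ne j$ has density at most $C$. The second and third cases thus have probabilities at most $C\sigma^2\ell$ and $C\sigma^4\ell^2$. For the same reason, Bonferroni's inequalities give $\Pr(\xi\le s)=n\sigma^2s+O(\sigma^4\ell^2)$ for $0\le s\le\ell$. Hence
$$\frac1n\mathbb E(\ell-\xi)^+=\frac1n\int_0^\ell\Pr(\xi\le s)\,ds=\frac{\sigma^2\ell^2}{2}+O(\sigma^4\ell^3).$$
Averaging the three cases and using the bound on $\mathbb E\delta$ proves (b).

*Part (c).* By homogeneity, the set $\{\mathbf h:Y<y\}$ has volume $v_0e^{Ly}$. Here $v_0$ is proportional to the integral of $\prod_j|H_j|^{-2L/n}$ over the unit sphere. At any nonzero $\mathbf h$, at most $L-1$ of the forms $H_j$ vanish, and these can be taken as coordinates. Since $L<n$, the function $|w|^{-2L/n}$ is locally integrable on $\mathbb C$. Thus $v_0<\infty$.

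The conditional density of $\mathbf h$ is at most $(\pi\sigma^2)^{-L}$. So $e^{-\ell}\le v_0(\pi\sigma^2)^{-L}e^{Lq}$, which gives $q\ge-\ell/L-C/\sigma^2$.

In the other direction, $Y\le\log\|\mathbf h\|^2$. Bounding the density from below on the unit ball gives
$$F(y)\ge e^{Ly-\theta}\quad\text{for }y\le0,\qquad\theta=\log L!+(\|\hat{\mathbf h}\|+1)^2/\sigma^2 .$$
Hence $\min\{q,0\}\le(\theta-\ell)/L$. Also $\mathbb Eq^+\le\mathbb E|m|+C\le C$. Therefore $\mathbb Eq\le-\ell/L+C/\sigma^2$. Since $\Lambda=-\gamma-\mathbb Eq$, part (c) follows. ∎

## Appendix C: Proof of Lemma 3

The plan is to show that two subset sums near the typical mutual information force a very long gap at some larger scale. The remaining case is essentially that of a single packet.

All expectations are conditional on $\hat{\mathbf h}$. Since $m-q\le C\ell$, we may assume that $\ell$ exceeds a large constant. Put $x_1=e^\ell$ and $x_{k+1}=e^{x_k}$, so that $x_K=x$. Define
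$$X=u+Y,\qquad\mu=u+m,\qquad A=16\max\{n,b\},\qquad s_k=\frac{2x_k}{A},\qquad t_k=\frac{s_k}{2(k+1)!}.$$
Since $x_k\ge2^{k-1}x_1$, taking $\ell$ large ensures that $t_{k+1}\ge e^{3x_k/4}\ge s_k\ge t_k$ for every $k$. Also $s_K\le x/(8b)<\mu$. Call the elements of $\mathcal S$ *levels*.

*Case 1: two distinct levels lie within $t_1$ of $\mu$.* Let $d_k$ be the dimension of the affine hull of
$$\mathcal A_k=\{\mathbf v\in\{0,1\}^K:|\mathbf v\cdot\mathbf r-\mu|\le t_k\}.$$
These sets increase with $k$, and $d_1\ge1$. We claim that every $\mathbf v\in\{0,1\}^K$ in the affine hull of $\mathcal A_k$ satisfies
$$|\mathbf v\cdot\mathbf r-\mu|\le2(d_k+1)!\,t_k.\tag{8}$$

Write $d=d_k$, and choose affinely independent $\mathbf v_0,\dots,\mathbf v_d\in\mathcal A_k$. Then $\mathbf v-\mathbf v_0=\sum_{i=1}^d\zeta_i(\mathbf v_i-\mathbf v_0)$ for some real $\zeta_i$. Apply Cramer's rule on $d$ coordinates that give a nonsingular minor. All entries lie in $\{-1,0,1\}$ and the denominator is a nonzero integer, so $|\zeta_i|\le d!$. Hence $|\mathbf v\cdot\mathbf r-\mu|\le t_k+2d\cdot d!\,t_k$, which implies (8).

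If $d_K=K$, then (8) applied to $\mathbf v=\mathbf 0$ gives $\mu\le s_K$, a contradiction. So $d_K<K$, and there is a least $k\in\{1,\dots,K-1\}$ with $d_{k+1}<k+1$. For this $k$ we have $d_k=d_{k+1}=k$, so the two affine hulls coincide. By (8), no level lies in $[\mu-t_{k+1},\mu-s_k)$.

It follows that $\operatorname{gap}(X)\ge t_{k+1}/2$ whenever $\mu-t_{k+1}/2\le X<\mu-s_k$. Such values of $X$ are positive. By Lemma 1(a),(c) and $\xi\le n^4\ell$, this event has probability at least
$$e^{-ns_k-C\ell}-Ce^{-t_{k+1}/4}\ge\tfrac12e^{-x_k/4},$$
where we used $ns_k\le x_k/8$ and $C\ell\le x_1/8$. The expected gap is therefore at least $\frac14e^{x_k/2}$, which exceeds $m-q$.

*Case 2: at most one level lies within $t_1$ of $\mu$.* Write this level as $u+y$. If there is none, put $y=m+t_1$. Let $\mathcal E=\{|Y-m|\le t_1/2\}$, which has probability at least $\frac34$. On $\mathcal E$ we have $X>0$, and
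$$\operatorname{gap}(X)=Y-y\ \text{ if }Y\ge y,\qquad\operatorname{gap}(X)\ge t_1/2\ \text{ if }Y<y .$$

If $F(y)>\frac12$, the expected gap is at least $t_1/8=e^\ell/(16A)\ge m-q$. Suppose instead that $F(y)\le\frac12$. On $\mathcal E$,
$$\operatorname{gap}(X)\ge Y-y+\tfrac12t_1\mathbf 1\{Y<y\}.$$
Off $\mathcal E$, the right side is at most $4|Y-m|$, whose mean is at most $C$. Thus
$$\mathbb E\operatorname{gap}(X^+)\ge m-y+\tfrac12t_1F(y)-C .$$
This proves the lemma if $y\le q$. If $y=q+t$ with $t>0$, Lemma 1(b) gives $\frac12t_1F(y)\ge ce^{t/2}\ge t-C$, and the lemma follows again. ∎

## Appendix D: Proof of Theorem 1

We use the unconditional bounds
$$\Pr\big(\min_j|H_j|^2<s\big)\le ns,\qquad\mathbb Ee^{-m/2}\le\mathbb Ee^{-Y/2}\le\mathbb E|H_1|^{-1}=\sqrt\pi.\tag{9}$$
The first is a union bound, and the second follows from convexity.

*Part (i).* Consider any rule with $\mathbb Ep\le e^R$. Put
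$$u=\log(p+e^{R/2}),\qquad X=u+Y,\qquad\mathcal G=\{\min_j|H_j|^2\ge e^{-R/2}\}.$$
On $\mathcal G$, concavity gives
$$I=Y+\frac1n\sum_j\log(p_j+|H_j|^{-2})\le X,$$
so $S\le X^+-\operatorname{gap}(X^+)$ by (2).

Off $\mathcal G$, (1) gives $S\le\log(1+e^{2R}\|\mathbf h\|^2)+pe^{-2R}$. By (9) and the Cauchy–Schwarz inequality, this event contributes at most $CRe^{-R/4}$ to $\mathbb ES$.

Next, $X^+\le X+e^{-X/2}$ and $u\ge R/2$. Jensen's inequality and (9) then give $\mathbb EX^+\le R-\gamma+Ce^{-R/4}$. Hence
$$\mathbb ES\le R-\gamma-\mathbb E\operatorname{gap}(X^+)+CRe^{-R/4}.\tag{10}$$

Now condition on $\hat{\mathbf h}$ and on the action, which are independent of $\mathbf z$. If $\hat{\mathbf h}$ is safe, the conditional mean gap is at least $0\ge m-q-5\delta$. If $\hat{\mathbf h}$ is risky and $m\ge-R/4$, then $u+m\ge x/(4b)$, and Lemma 3 bounds the mean gap below by $m-q-C\delta$. The event $m<-R/4$ has probability at most $Ce^{-R/8}$, and on it $m-q\le C\ell$. Therefore
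$$\mathbb E\operatorname{gap}(X^+)\ge\Lambda-C\,\mathbb E\delta-C\ell e^{-R/8}.$$
Substitute this into (10). Lemma 1(d) and $\ell\le bR$ show that all error terms are at most $C\eta$.

*Part (ii).* Here $R_0=R$. For $1\le i\le f$ we have $R_{i-1}>30$, so $R_i\le R_{i-1}/2$ and $r_i>0$.

Choose $A_1\ge\max\{b,30\}$, so that $4\log A_1+4\le A_1$. Induction gives $R_i\le A_1\ell_i(x)$ for $i\le f$. For large $x$, it also gives $R_i\ge\ell_i(x)$ for $1\le i\le f$. Since $\ell_{K-1}(x)\le e^\ell$, under either stopping condition we obtain
$$R_f\le A_1e^\ell,\qquad\sum_{i=1}^fR_{i-1}^{-1}\le2/\ell.\tag{11}$$

Let $\mathcal B_0=\emptyset$ and $\mathcal B_i=\{\min_j|H_j|^2<R_{i-1}^{-2}\}$. These events increase with $i$, and $\Pr(\mathcal B_i)\le nR_{i-1}^{-2}$. Since $e^{R_i}=R_{i-1}^4$, off $\mathcal B_i$ every subcarrier satisfies
$$\log\frac{1+e^{R_{i-1}}|H_j|^2}{1+e^{R_i}|H_j|^2}\ge R_{i-1}-R_i-\frac1{e^{R_i}|H_j|^2}\ge r_i .$$
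Thus layers $1,\dots,i$ are decoded off $\mathcal B_i$. By (11), the first $f$ layers deliver mean rate at least $R-R_f-C/\ell$.

The last layer has $\mathbb Er_{f+1}\ge R_f-\gamma-\Lambda-8\,\mathbb E\delta$. It is decoded unless $\mathcal B_f$ occurs or $Y<q-8\delta$. Note that $r_{f+1}\le R_f+q^+$, and that $\mathbb E(q^+)^2\le C$ because $q\le m+C$.

By (11) and the Cauchy–Schwarz inequality, the mean rate lost on $\mathcal B_f$ is at most $C/\ell$. By Lemma 1(d), the mean rate lost on the other event is at most
$$\mathbb E\big[(R_f+q^+)\,\delta e^{-\ell}\big]\le C\,\mathbb E\delta+Ce^{-\ell}\le C\eta .$$
Adding the layers proves (ii). ∎

## Appendix E: Proof of Theorem 2

Both bounds use a potential that approximates the area under the backlog while a burst drains. It is a version of the unfinished-work function of [4]. Similar potentials are standard in processor speed scaling [13].

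Apply Theorem 1 with $x=1/D$ and $b=2\max\{a,1/a\}$. With its constant $C$, put $\phi_\pm=\gamma+\Lambda\pm C\eta$. By Lemma 1(a), $|\phi_\pm|=O(\log(1/D))$.

For a parameter $R\in[a/(2D),2a/D]$ and $u\ge0$, write
$$\tilde u=\min\{u,B_{\max}\},\qquad\rho(u)=R+\log(\tilde u+R^{-3}),\qquad\rho_\pm=R\pm3\log R .$$
For small $D$ we have $1<\rho_-\le\rho(u)\le\rho_+$. Define
$$J_1(u)=\int_0^u\frac{\tilde s}{\rho(s)}\,ds,\qquad J_2(u)=\int_0^u\frac{s}{\rho(s)}\,ds,$$
and set both to zero for $u<0$. These functions are continuously differentiable and agree on $[0,B_{\max}]$. Differentiation shows that $0\le J_i''\le1/\rho_-$ almost everywhere.

Uniformly on $[0,B_{\max}]$,
$$\frac{s}{\rho(s)}=\frac sR-\frac{s\log s}{R^2}+O(R^{-3}\log^2R).$$
Also $\mathbb E\int_0^Bs\,ds=a\,\mathbb EB$ and $\mathbb E\int_0^Bs\log s\,ds=a\beta\,\mathbb EB$. Hence
$$\mathbb EJ_i(B)=\frac{a\,\mathbb EB}{R+\beta}+O(R^{-3}\log^2R).\tag{12}$$
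Let $Q_M$ denote the backlog left at the end of frame $M$, with $Q_0=0$.

*Part (i).* Take $R=a/D-\beta$, $\Pi=e^{R+\phi_-}$ and $P_1=e^{x/b}\le e^{a/(2D)}$. Fix a policy with $\bar d\le D$ and $\bar g<\infty$.

Condition on the history just before the estimate of slot $k$ is revealed. Let $u=U(k)$, and let $\bar p_k$ be the conditional mean power. Theorem 1(i), applied at power $\bar p_k+P_1$, and the tangent bound for the logarithm give
$$\mathbb ES\le\log(\bar p_k+P_1)-\phi_-\le\rho(u)-1+\frac{\bar p_k+P_1}{(\tilde u+R^{-3})\Pi}.$$
By convexity, service lowers $J_1$ by at most $J_1'(u)S\Delta t$. The conditional mean decrease is therefore at most
$$\Big[\Big(1-\frac1{\rho_+}\Big)u+\frac{\bar p_k+P_1}{\rho_-\Pi}\Big]\Delta t .$$
Also by convexity, a burst $B$ raises $J_1$ by at least $J_1(B)$.

Sum these bounds over $M$ frames and divide by $M$. The backlog is at least $Q_M$ throughout frame $M$, so finite delay implies that $\mathbb EQ_M$ is bounded along a subsequence. Since $J_1$ grows at most linearly, the boundary term $\mathbb EJ_1(Q_M)/M$ vanishes along that subsequence. We obtain
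$$\mathbb EJ_1(B)\le\Big(1-\frac1{\rho_+}\Big)D\,\mathbb EB+\frac{T(\bar g+P_1)}{\rho_-\Pi}.$$
By (12), the left side is $D\,\mathbb EB+O(R^{-3}\log^2R)$. Thus
$$\bar g+P_1\ge\frac{\Pi D\,\mathbb EB}{T}\Big(1-O\big(D\log^2\tfrac1D\big)\Big).$$
Here $\Pi D\,\mathbb EB/T=P_0(D)e^{\Lambda-C\eta}$, and $P_1$ is exponentially smaller. Since $D\log^2\frac1D\le C/\ell$, part (i) follows.

*Part (ii).* Put
$$\kappa=C_0\big(D\log^2\tfrac1D+\Delta t/D^2\big),\qquad R=a/D-\beta+\kappa,$$
where $C_0$ is chosen below. Use (3) with $u_0=R^{-3}$ and $1/V=e^{R+\phi_+}$.

At backlog $u>0$, we have $\log p=\rho(u)+\phi_+\in[x/b,bx]$ for small $D$. Theorem 1(ii) and (1) give
$$\mathbb ES\ge\rho(u),\qquad\mathbb ES^2\le CR^2.\tag{13}$$

First, we bound the leftover backlog and the busy time. Since $R\Delta t\le2aD$, (13) gives
$$\mathbb Ee^{-S\Delta t}\le1-\rho_-\Delta t+CR^2\Delta t^2\le e^{-R\Delta t/2}.$$
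So each slot contracts the mean of $\Psi(U)=e^U\mathbf 1\{U>0\}$ by at least the factor $e^{-R\Delta t/2}$. Consequently,
$$\mathbb E\Psi(Q_{M+1})\le e^{B_{\max}-RT/2}\big(1+\mathbb E\Psi(Q_M)\big).$$
Induction gives $\mathbb EQ_M\le\mathbb E\Psi(Q_M)\le Ce^{-RT/2}$. The mean busy time in a frame is then at most $C\sum_{k\ge0}e^{-kR\Delta t/2}\Delta t\le C/R$.

Second, we bound the delay. Taylor's inequality and (13) give
$$\mathbb E\big[J_2(u)-J_2(u-S\Delta t)\big]\ge u\Delta t-CR\Delta t^2\,\mathbf 1\{u>0\}.$$
A burst that finds backlog $Q$ raises $J_2$ by at most $J_2(B)+QB/\rho_-$. Since $J_2\ge0$, the total decrease cannot exceed the total increase. Summing over frames and using (12), we find
$$\bar d\le\frac a{R+\beta}+C\big(R^{-3}\log^2R+e^{-RT/2}+\Delta t\big).$$
For small $D$, we have $a/(R+\beta)\le D-\kappa D^2/(2a)$. The constant $C$ above does not depend on $C_0$ as long as $R\le2a/D$. Choosing $C_0$ large and then $D_0$ small therefore gives $\bar d\le D$.

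Finally, (3) gives
$$\bar g\le e^{R+\phi_+}\Big(\frac{D\,\mathbb EB}{T}+R^{-3}\Big)+P_{cct}\le P_0(D)\,e^{\Lambda+C\eta+\kappa}\big(1+O(D^2)\big),$$
which proves (ii). ∎

## Appendix F: Proof of Corollaries 1–3

Since $\eta\le2$ and $\Delta t\le D^2$, Theorem 2 gives $\log(P^*/P_0)=\Lambda+O(1)$, uniformly in $K$ and $\sigma$.

For Corollary 1, suppose that $\sigma\ell\le M$. If $\sigma^2\ell\le\frac12$, Lemma 2(b) bounds $\Lambda$. Otherwise $\ell\le2M^2$, and Lemma 2(a) bounds $\Lambda$. Conversely, suppose that $\sigma\ell\to\infty$ along a subsequence. Then both $\ell$ and $\sigma^2\ell^2$ diverge along it, so $\Lambda\to\infty$ by Lemma 2(a).

For Corollary 2, Lemma 2(c) gives $e^\Lambda=\Theta(e^{\ell/L})$, and $e^\ell=\max\{e,\ell_{K-1}(1/D)\}$. If $\ell_K(x)\le M$, then $\log^*x\le K+\log^*M$. If $K\ge\log^*x-j$, then $\ell_K(x)$ is at most a tower of exponentials of height $j$. These two facts give the threshold on $K$.

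For Corollary 3, the hypotheses imply $\sigma^2\ell\to0$, so $\eta\to0$. Lemma 2(b) gives $\Lambda\to\lambda^2/2$, and Theorem 2 gives the limit. ∎
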